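# Minimax Confidence Intervals for High-Dimensional Mixed Linear Regression When Only the Design Covariance Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately one coefficient of an $s$-sparse two-component mixed linear regression (MLR) can be inferred when the design covariance is known but the design law is not. In ordinary linear regression, a known covariance gives intervals of length $n^{-1/2}$ far beyond the sparsity $\sqrt n/\log p$. We show that this fails for MLR.

Suppose that the components are separated and unequally weighted, the noise is Gaussian with known variance, and the design is isotropic with sub-Gaussian bivariate marginal densities. Let $p\ge n$ and $4\le s\le p^{1/2-\nu}$ for a fixed $\nu>0$. If $s\log p\le n^{3/4}$, the minimax expected length is of order
$$n^{-1/2}+(s\log p)^{5/6}\,n^{-11/12}.$$
If $s$ is bounded, we find the exact order for all $s\log p\le n^{1-\nu}$. Its exponent has infinitely many breakpoints as $\nu\downarrow0$. The loss comes from the hyperplane on which the two regression functions cross, and it disappears when the whole design law is known.

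*KEYWORDS*: debiasing, higher-order orthogonality, minimax lower bound, moment matching, sparsity

## 1 INTRODUCTION

Confidence intervals in high dimensions usually need much stronger sparsity than estimation does. In the linear model this is the cost of not knowing the design covariance $\Sigma$. Debiasing methods for mixtures of regressions follow the linear template, which suggests that $\Sigma$ is the only obstacle there too. We show that there is a second one.

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$y=\langle x,\beta_z\rangle+\zeta,\qquad \mathbb P(z=1)=\omega,\quad \mathbb P(z=2)=1-\omega .\tag{1.1}$$
The covariate $x$, the unobserved label $z$ and the noise $\zeta$ are independent. The noise is centered Gaussian with known variance, which we scale to one. The vectors $\beta_1,\beta_2$ are $s$-sparse and $\omega>1/2$ is unknown.

Zhang, Ma, Cai and Li (2020) proposed intervals for $\beta_{1j}$, $\beta_{2j}$ and $\beta_{1j}-\beta_{2j}$, and tests of $H_{0j}:\beta_{1j}=\beta_{2j}=0$. They debias an EM estimator along an approximation to $\Sigma^{-1}e_j$. Their coverage theorem assumes a good initializer, a Gaussian design with $\|\Sigma^{-1}\|_1\le L$, and
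$$s\log p\,\log n\,(\sqrt s\vee\log^2p)=o(\sqrt n).\tag{1.2}$$
This raises three questions.

1. How far can (1.2) be weakened if the intervals are to have parametric length?
2. Does knowledge of $\Sigma$ remove the restriction that remains, as it does in the linear model for general sub-Gaussian designs?
3. If it does not, what is the optimal length?

### 1.1 Related Works

Penalized estimation for sparse MLR was studied by Städler et al. (2010) and Wang et al. (2023). Wang et al. (2015) treated coordinatewise inference in the symmetric model. Javanmard et al. (2022) allowed sub-Gaussian covariates and covariate-dependent weights, given an initial estimator with $\ell_1$ error of smaller order than $n^{-1/4}$. The lower bounds for MLR that we know concern whole-vector estimation (Chen et al. 2014) or detection and computation (Fan et al. 2018; Arpino and Venkataramanan 2023). They do not address interval length.

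For the linear model with Gaussian design, Cai and Guo (2017) showed that the minimax length is $n^{-1/2}+s\log p/n$, and that it drops to $n^{-1/2}$ when $\Sigma$ and the noise level are known. Javanmard and Montanari (2018) proved that the debiased Lasso with known $\Sigma$ is asymptotically normal up to nearly linear sparsity. Bradic et al. (2022) and Xie and Huang (2026) treat dense coefficients and general loadings.

Several of our tools are borrowed. Hiding a sparse confounder in the design is the idea behind the lower bound of Cai and Guo (2017). Moment matching and unbiased Hermite estimators are used as in Cai and Low (2011) and Wu and Yang (2020), and the loss of information when mixture components merge is analyzed by Heinrich and Kahn (2018). Our pseudo-responses are orthogonal to higher order in the sense of Mackey et al. (2018) and Bonhomme et al. (2024). The latter construction inverts a generalized information matrix, which in (1.1) degenerates where the two regressions cross. We trim that region, as in the irregular problems of Khan and Tamer (2010), and correct for the trimming with the quadratic program of Javanmard and Montanari (2014).

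### 1.2 Main Contributions

Put $R=s\log p/\sqrt n$. Under the parameter bounds, design condition (D) and size condition (S) of Section 2.1, we prove the following.

1. For $s\log p\le n^{3/4}$ and known $\Sigma=I$, the minimax length is of order $n^{-1/2}(1+R)^{5/6}$. By comparison, it is $n^{-1/2}(1+R)$ when $\Sigma$ is unknown, and $n^{-1/2}$ when the design law is known. The lower bound also applies to testing $H_{0j}$.
2. For bounded $s$ and known $\Sigma=I$, we obtain the minimax length throughout $s\log p\le n^{1-\nu}$. The estimator attaining it uses more orders of orthogonality as $s\log p$ grows.
3. In the Gaussian design class of Zhang et al. (2020), length $O(n^{-1/2})$ is attainable if and only if $s\log p=O(\sqrt n)$. If Gaussianity in that class is replaced by (D), the minimax length is $n^{-1/2}R^{5/6}$ for $(\log p)^{3/4}\le R\le n^{1/4}$.

The designs that produce the exponent $5/6$ are not Gaussian. Our upper bounds use an initial estimator defined by exhaustive search.

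### 1.3 Organization and Notation

We write $e_j$ for a coordinate vector, $\phi$ for the standard normal density, and $\|A\|_1$ for the largest absolute column sum of a matrix. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on quantities declared fixed. All $O_P$ statements are uniform over the model, and $n$ is taken sufficiently large.

Section 2 gives the lower bounds and Section 3 the matching procedure. Section 4 discusses what remains open. All proofs are in Section 5.

## 2 MINIMAX LOWER BOUNDS

### 2.1 Parameter Space and Design Classes

Fix $c_0,\nu\in(0,1/4)$, $\alpha\in(0,1/2)$, $\Delta>0$, $L>1$ and $M\ge M_0\vee(\Delta+1)$, where $M_0$ is a large absolute constant. The parameter $\theta=(\omega,\beta_1,\beta_2)$ ranges over
$$\Theta(s)=\Big\{\theta:\ \tfrac12+c_0\le\omega\le1-c_0,\ \ \|\beta_\ell\|_0\le s,\ \ \|\beta_\ell\|_2\le M\ \ (\ell=1,2),\ \ \|\beta_1-\beta_2\|_2\ge\Delta\Big\}.$$
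The separation $\Delta$ may be arbitrarily large. We use two conditions.

- **(D)** Design: $\mathbb Ex=0$, and for every $2\times p$ matrix $O$ with orthonormal rows, $Ox$ has a density bounded at each $v\in\mathbb R^2$ by $M\exp(-\|v\|_2^2/M)$.
- **(S)** Size: $p\ge n$, $\ 4\le s\le p^{1/2-\nu}$ and $s\log p\le n^{1-\nu}$.

Gaussian designs with spectrum bounded away from zero and infinity satisfy (D) for a suitable $M$. Let $\mathcal D$ be the class of laws satisfying (D). Let $\mathcal D(\Sigma)$ consist of those with covariance $\Sigma$, and $\mathcal D_L$ of those with $\|\Sigma^{-1}\|_1\le L$. Let $\mathcal G_L$ be the set of Gaussian laws in $\mathcal D_L$.

The target is any one of $\beta_{1j}$, $\beta_{2j}$ and $\beta_{1j}-\beta_{2j}$, for a given $j$. For a design class $\mathcal P$, define
$$\mathcal L(\mathcal P)=\inf_{\rm CI}\ \sup_{\Theta(s)\times\mathcal P}\mathbb E\,\mathrm{length}({\rm CI}),$$
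where the infimum is over intervals with coverage at least $1-\alpha$ throughout $\Theta(s)\times\mathcal P$.

### 2.2 Lower Bounds for Tests and Confidence Intervals

Let $\varepsilon=\sqrt{s\log p/n}$, so that $R=\sqrt n\,\varepsilon^2$. Let $q$ be the smallest integer $q\ge2$ with $\varepsilon^{2q}\le n^{-1/2}$, and define
$$\eta_n=\min\Big\{R^{-\frac1{2q-1}},\ \varepsilon^{\frac{2q-4}{2q-3}}\Big\},\qquad r_n=n^{-1/2}+\varepsilon^2\sqrt{\eta_n}.\tag{2.1}$$
Under (S), $q$ is bounded. Also $\varepsilon^{2q-2}\le1/R$, and hence $\varepsilon\le\eta_n\le1$. The first four phases are as follows.

| Range of $s\log p$ | Order of $r_n$ |
|---|---|
| up to $n^{1/2}$ | $n^{-1/2}$ |
| $n^{1/2}$ to $n^{3/4}$ | $(s\log p)^{5/6}\,n^{-11/12}$ |
| $n^{3/4}$ to $n^{13/16}$ | $(s\log p/n)^{7/6}$ |
| $n^{13/16}$ to $n^{5/6}$ | $(s\log p)^{9/10}\,n^{-19/20}$ |

Each further value of $q$ adds two phases.

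**Theorem 1.** *Assume (S) and one of the following:*

*(a) $s\log p\le n^{3/4}$;*

*(b) $s$ is bounded by a fixed constant.*

*Then $\mathcal L(\mathcal D(I))\gtrsim r_n$. Moreover, every test of $H_{0j}$ with level $\alpha$ over $\Theta(s)\times\mathcal D(I)$ has power at most $2\alpha$ at some point with $|\beta_{1j}|\wedge|\beta_{2j}|\ge cr_n$. Both statements hold even if $\omega$ is known.*

*Under (S) alone, $\mathcal L(\mathcal D(I))\gtrsim n^{-7/24}$ whenever $s\log p>n^{3/4}$.*

**Remark 1.** The loss is caused by the missing labels. When $\Sigma=I$, the sample mean of $x_jy$ estimates $\omega\beta_{1j}+(1-\omega)\beta_{2j}$ at rate $n^{-1/2}$. With observed labels, the same statistic computed within a class would estimate $\beta_{\ell j}$ at that rate.

**Remark 2.** Informally, the exponent $5/6$ arises as follows. In the slab where the two regression functions differ by at most $\eta$, shift them in opposite directions by amounts of order $t\,\mathrm{sign}(x_j)$. This changes the $j$th coefficients by order $t\eta$. A sparse confounder of strength $\varepsilon$ can carry the shift undetected if $t\sqrt\eta\lesssim\varepsilon^2$.

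The confounder can also alter the two conditional variances, so that the first three conditional moments of $y$ are essentially unchanged. The remaining discrepancy has size $t\eta^3$, and it is undetectable if $n\eta(t\eta^3)^2\lesssim1$. The two constraints give $\eta=R^{-1/3}$ and $t\eta=n^{-1/2}R^{5/6}$.

## 3 DEBIASED ESTIMATORS AND OPTIMAL CONFIDENCE INTERVALS

### 3.1 Debiased Estimators

We split the sample into halves. The first half supplies an initial estimator.

**Lemma 1.** *Under (S), there is an estimator $\hat\theta\in\Theta(s)$, based on the first half, such that $\|\hat\theta-\theta\|_2\le C\varepsilon$ with probability $1-o(1)$, uniformly over $\Theta(s)\times\mathcal D$.*

Write $\hat\mu_\ell=\langle x,\hat\beta_\ell\rangle$, $\hat u=\hat\mu_1-\hat\mu_2$ and $\bar\beta=(\hat\beta_1+\hat\beta_2)/2$. For a polynomial $F$, let $F^\flat=\sum_{r\ge0}(-1/2)^rF^{(2r)}/r!$. In terms of Hermite polynomials, $F^\flat(\mu+\zeta)=\sum_rF^{(r)}(\mu)\mathrm{He}_r(\zeta)/r!$. Therefore
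$$\mathbb EF^\flat(\mu+\zeta)=F(\mu),\qquad \mathbb EF^\flat(\mu+\zeta)^2=\sum_{r\ge0}F^{(r)}(\mu)^2/r!.\tag{3.1}$$
For an integer $k\ge2$, define the polynomials
$$S_k(v)=\frac{\int_0^v\{w(1-w)\}^{k-1}dw}{\int_0^1\{w(1-w)\}^{k-1}dw},\qquad F_x(\mu)=\int_{\hat\mu_2}^{\mu}S_k\Big(\frac{v-\hat\mu_2}{\hat u}\Big)dv,\qquad H_x(\mu)=S_{k+1}\Big(\frac{\mu-\hat\mu_2}{\hat u}\Big).$$

The function $F_x$ is nearly zero around $\hat\mu_2$ and nearly equal to $\mu-\langle x,\bar\beta\rangle$ around $\hat\mu_1$. So the pseudo-response $Y=F_x^\flat(y)$ approximately follows a single linear model with coefficient vector
$$\gamma=\omega(\beta_1-\bar\beta).$$
Its variance explodes as $\hat u\to0$. We therefore discard the slab $|\hat u|<\eta$ and recover its contribution from the region $A=\{1/K\le|\hat u|\le K\}$, where $K$ is a large constant. Below, $\mathbb P_n$ denotes the average over the second half.

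> **Algorithm 1: Trimmed higher-order debiasing for MLR**
>
> 1. **Inputs:** $\hat\theta$, an order $k$, a width $\eta$, and a vector $m$ approximating $\Sigma^{-1}e_j$.
> 2. **Slab correction:** Put $\hat g=\mathbb P_n[\langle m,x\rangle x\,1\{|\hat u|<\eta\}]$ and $\hat\Sigma_A=\mathbb P_n[xx^\top1_A]$. For a large constant $C$, let $\hat w$ minimize $w^\top\hat\Sigma_Aw$ subject to
> $$\|\hat\Sigma_Aw-\hat g\|_\infty\le\lambda:=C\sqrt{\eta\log p/n}.$$
> Set $\hat w=0$ if the program is infeasible.
> 3. **Debiasing:** With $\hat\gamma=\hat\omega(\hat\beta_1-\bar\beta)$, put
> $$\tilde\gamma_j=\hat\gamma_j+\mathbb P_n\Big[\big(\langle m,x\rangle1\{|\hat u|\ge\eta\}+\langle\hat w,x\rangle1_A\big)\big(Y-\langle x,\hat\gamma\rangle\big)\Big].$$
> 4. **Mixing proportion:** Put $\tilde\omega=\mathbb P_n[H_x^\flat(y)1_A]/\mathbb P_n[1_A]$.
> 5. **Output:** $\tilde\beta_{1j}=\bar\beta_j+\tilde\gamma_j/\tilde\omega$. Exchange the two components to obtain $\tilde\beta_{2j}$.

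**Theorem 2.** *Assume (S). Fix $k\ge2$ and let $\varepsilon\le\eta\le1$. Let $m$ be deterministic or computed from the first half, with $\|m\|_2\le C$. Then, uniformly over $\Theta(s)\times\mathcal D$ and for $\ell=1,2$,*
$$|\tilde\beta_{\ell j}-\beta_{\ell j}|\le C\varepsilon\min\big\{\sqrt s\,\|\Sigma m-e_j\|_\infty,\ \|\Sigma m-e_j\|_2\big\}+O_P\Big(\varepsilon^2\sqrt\eta+\frac{\varepsilon^{k+1}}{\eta^{k-1}}+\frac{1}{\sqrt n\,\eta^{2k-3/2}}\Big).\tag{3.2}$$

The three terms inside $O_P$ are the error of the slab correction, the bias of the pseudo-response, and its noise.

### 3.2 Minimax Length of Confidence Intervals

When $\Sigma$ is known, the first term of (3.2) vanishes for $m=\Sigma^{-1}e_j$. Optimizing over $k$ and $\eta$ then matches Theorem 1.

**Theorem 3.** *Under (S), $\mathcal L(\mathcal D(\Sigma))\lesssim r_n$ for every $\Sigma$ for which the class is nonempty. Consequently $\mathcal L(\mathcal D(I))\asymp r_n$ if (a) or (b) also holds. In particular,*
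$$\mathcal L(\mathcal D(I))\asymp n^{-1/2}+(s\log p)^{5/6}n^{-11/12}\qquad\text{when }s\log p\le n^{3/4}.$$

The next theorem covers the other design classes.

**Theorem 4.** *Assume (S).*

1. *$\mathcal L(\mathcal D)\asymp n^{-1/2}+s\log p/n$, while $\mathcal L(\{P\})\asymp n^{-1/2}$ for every $P\in\mathcal D$.*
2. *If $s\log p\le n^{3/4}$, then $r_n\lesssim\mathcal L(\mathcal D_L)\lesssim r_n(\log p)^{1/12}$. If also $R\ge(\log p)^{3/4}$, then $\mathcal L(\mathcal D_L)\asymp r_n$.*
3. *For each of $\mathcal D(I)$, $\mathcal D_L$ and $\mathcal G_L$, the minimax length is $O(n^{-1/2})$ if and only if $s\log p=O(\sqrt n)$.*

Part 1 and the Gaussian case of part 3 parallel the linear theory of Cai and Guo (2017) and Javanmard and Montanari (2018). The behavior specific to mixtures is in Theorem 3 and part 2.

## 4 DISCUSSION

In MLR, knowing the design covariance does not move the sparsity threshold for root-$n$ inference. Over the range $s\log p\le n^{3/4}$ it only reduces the penalty beyond that threshold from $R$ to $R^{5/6}$. Any root-$n$ guarantee past $\sqrt n/\log p$ must therefore use information about the design beyond (D) and its covariance.

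One case is not settled. When $s$ grows and $s\log p\gg n^{3/4}$, the upper bound $r_n$ holds, but we do not have a matching lower bound. The construction for $q\ge3$ needs a confounder with prescribed higher conditional cumulants, and these shrink when many independent coordinates are averaged. Case (b) shows only that $r_n$ cannot be improved as a function of $n$ and $s\log p$ alone.

Our intervals depend on $s$ and on the constants of the model, and only their order is optimal. Algorithm 1 runs in polynomial time once $\hat\theta$ is given, so any efficient estimator satisfying Lemma 1 would make the whole procedure efficient. Finally, Theorem 1 concerns a single hypothesis $H_{0j}$. We have not determined the corresponding limit for false discovery rate control.

## 5 PROOFS

### 5.1 Proof of Theorem 1

We first record a classical quadrature identity. For $q=2$ it is the trapezoid rule applied to $F''$.

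**Lemma 2.** *For each $q\ge2$ there are constants $d_1=1,d_2,\dots,d_q$ such that, for all real $u$ and all polynomials $F$ of degree at most $2q-1$,*
$$\sum_{r=1}^q\frac{d_ru^{r-1}}{r!}\big\{F^{(r)}(u)+(-1)^rF^{(r)}(0)\big\}=0 .$$

*Proof.* By scaling and continuity we may take $u=1$. Let $P(v)=\{v(1-v)\}^{q-1}$. Integration by parts gives
$$0=\int_0^1PF^{(2q)}=\sum_{i=q-1}^{2q-2}(-1)^i\big[P^{(i)}F^{(2q-1-i)}\big]_0^1 .$$
Put $r=2q-1-i$ and use $P^{(i)}(0)=(-1)^iP^{(i)}(1)$. The coefficient of the term $r=1$ is the nonzero constant $P^{(2q-2)}$, and we divide by it. ∎

Take $j=2$, fix an admissible $\omega$, and write $\omega_1=\omega$, $\omega_2=1-\omega$. We construct two finite families of points in $\Theta(s)\times\mathcal D(I)$. In the first, $\beta_{1j}=\beta_{2j}=0$. In the second, $(\beta_{1j},\beta_{2j})$ equals a fixed pair $\vartheta$ with $\vartheta_1\wedge(-\vartheta_2)\ge cr_n$. The uniform mixtures $\bar P_0,\bar P_1$ of their $n$-sample laws will satisfy
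$$\mathrm{TV}(\bar P_0,\bar P_1)\le\alpha\wedge(1/2-\alpha).\tag{5.1}$$
The testing claim is then immediate. Under $\bar P_0$, a valid interval contains both values of the target with probability at least $1-2\alpha-(1/2-\alpha)>0$, which gives the length claim.

For any fixed design in $\mathcal D$, compare $(\beta_1,\beta_2)=(\Delta e_1,0)$ with $(\Delta e_1+\tau e_2,-\tau e_2)$. Even with observed labels, the Kullback–Leibler divergence is $O(n\tau^2)$. This gives (5.1) with separation $cn^{-1/2}$.

It remains to obtain separation $c\varepsilon^2\sqrt{\eta_n}$ when $R$ exceeds a large constant. We may thus assume that $\eta=\eta_n$ is below any prescribed constant.

**Step 1: a pair of confounders.** Let $U=x_1$ and $V=x_2$ be independent standard normal variables. Put $b_1=\Delta$, $b_2=0$, $u=\Delta U$ and
$$\rho=c_1\varepsilon,\qquad t=c_2\rho^2/\sqrt\eta,\qquad D=1\{|u|\le\eta\}\,\mathrm{sign}(V),$$
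with $c_1,c_2\in(0,1)$. For $\ell=1,2$ and $1\le r\le q$, define
$$\kappa_{\ell r}=(-1)^{r(\ell-1)}\frac{D\,t\,d_ru^{r-1}}{\omega_\ell\,\rho^r},$$
and set $\kappa_{\ell r}=0$ for $r>q$. Since $\rho\le\eta$ and $\eta^{q-3/2}\le\varepsilon^{q-2}$,
$$|\kappa_{\ell r}|\lesssim\bar\kappa:=t\eta^{q-1}\rho^{-q}\le c_2c_1^{2-q},\qquad \mathbb E\kappa_{\ell1}^2\lesssim\eta t^2/\rho^2\le\rho^2 .\tag{5.2}$$
We will choose $c_1$ first, and then $c_2$ small enough that $\bar\kappa$ is small. Subject to this, the constants in the upper bounds below do not depend on $c_1$ or $c_2$.

Given $(U,V)$, let $Z_\ell=G_\ell+B_\ell$, with $G_1,G_2,B_1,B_2$ conditionally independent and distributed as follows.

- In case (a), where $q=2$, take $B_\ell=\kappa_{\ell1}$ and $G_\ell\sim N(0,1+\kappa_{\ell2}-\kappa_{\ell1}^2)$.
- In case (b), take $G_\ell\sim N(0,1/2)$. Let $B_\ell$ be supported on the $2q$ points $\cos\{(2i-1)\pi/(4q)\}$, $1\le i\le2q$. When $t=0$ the masses are equal, so that $B_\ell$ has mean $0$ and variance $1/2$. The general masses are chosen below.

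Let $Z^0$ be the variable obtained when $t=0$. It has mean zero and variance one. Put $\delta_{\ell r}=\mathbb E(Z_\ell^r\mid U,V)-\mathbb E(Z^0)^r$.

In case (b), the linear map from zero-sum perturbations of the masses to $(\delta_{\ell r})_{1\le r\le2q-1}$ is a Vandermonde map followed by a unit triangular map, so it is invertible. We choose the positive masses $1/(2q)+O(\bar\kappa)$ for which
$$\delta_{\ell r}=\kappa_{\ell r},\qquad1\le r\le2q-1.\tag{5.3}$$
In case (a), (5.3) holds for $r=1,2$, while $|\delta_{\ell3}|\lesssim|\kappa_{\ell1}|\lesssim t/\rho$.

In both cases $|\delta_{\ell r}|\le\bar\kappa\,C^r\sqrt{r!}$ for all $r$. In case (b) this follows from the bound on the masses. In case (a) it follows from Cauchy–Schwarz, because the conditional law of $Z_\ell$ has $\chi^2$ divergence $O(\bar\kappa^2)$ from $N(0,1)$. Using this bound for $r>q$ and (5.3) for $r\le q$, we get
$$\rho^r|\delta_{\ell r}|\le t\eta^{r-1}C^r\sqrt{r!},\qquad r\ge1.\tag{5.4}$$

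Now define $\vartheta_\ell=\rho\,\mathbb E(\kappa_{\ell1}V)$, so that
$$\omega_1\vartheta_1=-\omega_2\vartheta_2=t\,\mathbb P(|u|\le\eta)\,\mathbb E|V|\asymp c_2c_1^2\,\varepsilon^2\sqrt\eta.\tag{5.5}$$
Let $Z=(Z_1,Z_2)$, let $\Gamma$ be the covariance matrix of $Z-\vartheta V/\rho$, and put
$$W=\Gamma^{-1/2}(Z-\vartheta V/\rho),\qquad W_\ell^\circ=\frac{Z_\ell-\kappa_{\ell1}}{(1-\mathbb E\kappa_{\ell1}^2)^{1/2}}.$$
Every $\kappa_{\ell r}$ is odd in $V$. It follows that $\mathbb EZ_\ell^2=1$, and that $(U,V,W)$ is centered with identity covariance. Also $\mathbb EZ_1Z_2=\mathbb E\kappa_{11}\kappa_{21}$, so (5.2) and (5.5) give $\Gamma=I+O(\rho^2)$. The two coordinates of $W^\circ$ have unit variance, and given $(U,V)$ they are independent and centered.

Hypothesis 1 uses this construction. Hypothesis 0 uses it with $t=0$.

**Step 2: the designs.** Let $s_0=\lfloor(s-2)/2\rfloor$ in case (a) and $s_0=1$ in case (b). In both cases $s/s_0$ is bounded. Let $N=\lfloor(p-2)/(4s_0)\rfloor$. Arrange coordinates from $x_3,\dots,x_p$ into two disjoint $s_0\times N$ arrays of pairs, one array for each hypothesis.

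In the *reference design*, all pairs are independent given $(U,V)$, and those in array $i$ have the conditional law of $W^\circ$ under hypothesis $i$. Unused coordinates are independent standard normal variables. This one reference design serves both hypotheses.

For hypothesis $i$ and $J\in\{1,\dots,N\}^{s_0}$, select from each row $l$ of array $i$ the pair in column $J_l$. Let $W_J$ be the sum of the selected pairs divided by $\sqrt{s_0}$. There is an orthogonal change of the selected coordinates that preserves the reference law and makes $W_J$ two of the new coordinates. In case (a) this is the rotation invariance of i.i.d. centered Gaussians, and in case (b) it is trivial.

Replace these two coordinates by $W$, drawn independently of the other new coordinates given $(U,V)$. The resulting design is centered and has covariance exactly $I$. Define $\beta_1,\beta_2$ by
$$\langle x,\beta_\ell\rangle=b_\ell U+\vartheta_\ell V+\rho(\Gamma^{1/2}W_J)_\ell=b_\ell U+\rho Z_\ell .\tag{5.6}$$
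Each has at most $2+2s_0\le s$ nonzero entries and norm at most $\Delta+1$, and their first coordinates differ by $\Delta$. Hence $\theta\in\Theta(s)$. Denote the law of $(x,y)$ by $P_{i,J}$, and let $\bar P_i$ be the average of $P_{i,J}^{\otimes n}$ over $J$.

To verify (D), fix a plane $E$ orthogonal to $e_1$ and $e_2$. Given $(U,V)$ and all the $B$ variables, the projection $\Pi_Ex$ is Gaussian with covariance eigenvalues in $[1/4,4]$. Its mean $S$ is the sum of two terms. One has norm at most $C(1+|V|)$. The other is the projection of a vector whose entries, given $(U,V)$, are independent, centered and bounded by $3$.

Hoeffding's inequality gives $\mathbb E(e^{2c\|S\|_2^2}\mid U,V)\le Ce^{V^2/4}$ for a small absolute $c\le1/16$. The density of $\Pi_Ex$ at $v$, given $(U,V)$, is therefore at most
$$C\,\mathbb E\big(e^{-\|v-S\|_2^2/8}\mid U,V\big)\le Ce^{-c\|v\|_2^2+V^2/4}.$$
So $(U,V,\Pi_Ex)$ has a density bounded by $Ce^{-c\|\cdot\|_2^2}$, with absolute constants. Every plane lies in $\mathrm{span}(e_1,e_2)\oplus E$ for some such $E$. Integrating out two coordinates proves (D).

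**Step 3: the law of $(U,V,y)$.** Condition on $(U,V)$. The law of $y$ is the same under both hypotheses unless $|u|\le\eta$, so assume $|u|\le\eta$. By (5.6),
$$y-\omega_1u=\Xi+\zeta,\qquad \Xi=b_zU-\omega_1u+\rho Z_z .$$
The $r$th moments of $\Xi$ under the two hypotheses differ by
$$m_r=\sum_{\ell=1}^2\omega_\ell\sum_{i=1}^r\binom ri(b_\ell U-\omega_1u)^{r-i}\rho^i\delta_{\ell i}.$$
Apply Lemma 2 to $F(v)=(v-\omega_1u)^r$ and use (5.3). This gives $m_r=0$ for $r\le2q-1$, except that in case (a) we have only $|m_3|\lesssim t\rho^2\le t/R$. By (5.4), $|m_r|\le t\eta^{r-1}C^r\sqrt{r!}$ for all $r$.

Let $f_i$ be the density of $\Xi+\zeta$ under hypothesis $i$. Then
$$f_i(v)/\phi(v)=\mathbb E_ie^{v\Xi-\Xi^2/2}=\sum_r\mathbb E_i(\Xi^r)\,\mathrm{He}_r(v)/r!.$$
Since $\mathbb E_0\Xi=0$, Jensen's inequality gives $f_0\ge c\phi$. For small $\eta$, Parseval's identity and $\eta^{2q-1}\le1/R$ now yield
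$$\chi^2(f_1\|f_0)\lesssim\sum_r\frac{m_r^2}{r!}\lesssim\frac{t^2}{R^2}+t^2\eta^{4q-2}\lesssim\frac{t^2}{R^2}.$$

Define a law $Q_i$ of $(x,y)$ as follows. Draw $(U,V,y)$ as under hypothesis $i$. Then draw $x_3,\dots,x_p$ from the reference design given $(U,V)$, independently of $y$. The second stage is the same for both $i$, so
$$\chi^2(Q_1\|Q_0)\lesssim\eta t^2/R^2\le c_2^2/n .$$
Hence $\mathrm{TV}(Q_0^{\otimes n},Q_1^{\otimes n})\lesssim c_2$.

**Step 4: the confounders cannot be detected.** Fix $i$. The likelihood ratio $\Lambda_J=dP_{i,J}/dQ_i$ is a function of $(U,V,y,W_J)$. We claim that
$$\mathbb E_{Q_i}(\Lambda_J-1)^2\le C\rho^2.\tag{5.7}$$

Condition on $(U,V)$, and let $Z'=G'+B'$ be an independent copy of $Z$. The two conditional laws of $(W_J,y)$ are those of
$$(W,\ b_zU+\rho Z_z+\zeta)\qquad\text{and}\qquad(W^\circ,\ b_zU+\rho Z_z'+\zeta).$$
Given also $(z,B,B')$, both vectors are Gaussian. Their covariance matrices have eigenvalues in $[1/4,4]$ and differ by $O(\rho)$. Their means differ by $O(\rho+\rho|V|+|\kappa_{11}|)$.

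For a symmetric matrix $E$ of norm less than one,
$$1+\chi^2\big(N(\mu,I+E)\,\|\,N(0,I)\big)=\det(I-E^2)^{-1/2}\exp\{\mu^\top(I-E)^{-1}\mu\}.$$
By joint convexity of $\chi^2$, the left side of (5.7) is thus at most
$$\mathbb E\exp\{C(\rho^2+\rho^2V^2+\kappa_{11}^2)\}-1 .$$
This is $O(\rho^2)$ by (5.2), because $\kappa_{11}$ is bounded and $\rho\to0$. The claim follows.

Under $Q_i$ and given $(U,V,y)$, the variable $\Lambda_J-1$ is a centered symmetric function of $s_0$ i.i.d. pairs. Let $\sigma_r^2$ be the variance of one order-$r$ term of its Hoeffding decomposition, averaged over $(U,V,y)$. If $J$ and $J'$ agree in $T$ rows, then, as in Hoeffding (1948),
$$\mathbb E_{Q_i}\Lambda_J\Lambda_{J'}-1=\sum_{r\ge1}\binom Tr\sigma_r^2\le\frac T{s_0}\sum_{r\ge1}\binom{s_0}r\sigma_r^2\le\frac{CT\rho^2}{s_0}.$$
For independent uniform $J$ and $J'$, we have $T\sim\mathrm{Bin}(s_0,1/N)$. Therefore
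$$1+\chi^2(\bar P_i\|Q_i^{\otimes n})\le\mathbb Ee^{CnT\rho^2/s_0}\le\exp\Big\{\frac{s_0}N\,p^{Cc_1^2s/s_0}\Big\}.$$
By (S), $s_0/N\lesssim p^{-2\nu}$. Choose $c_1$ so that $Cc_1^2s/s_0\le\nu$. Then $\mathrm{TV}(\bar P_i,Q_i^{\otimes n})\to0$. Together with Step 3, this gives (5.1) for small $c_2$, and (5.5) gives the required separation.

Finally, suppose $s\log p>n^{3/4}$. Run case (a) with $\varepsilon,R,\eta$ replaced by $n^{-1/8},n^{1/4},n^{-1/12}$. Step 4 needs only $n\varepsilon^2\le s\log p$, so the argument applies and gives separation $cn^{-7/24}$. ∎

### 5.2 Proofs of Lemma 1 and Theorem 2

We use (D) through the following lemma.

**Lemma 3.** *Assume (D), and let $u=\langle x,\delta\rangle$ with $\Delta\le\|\delta\|_2\le2M$. For all $r\ge0$, unit vectors $v_1,\dots,v_r$ and measurable $f\ge0$,*
$$\mathbb E\Big[f(u)\prod_{i=1}^r|\langle x,v_i\rangle|\Big]\le C^{r+1}\sqrt{r!}\int f(w)e^{-cw^2}dw.\tag{5.8}$$
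*For a large constant $K$, the event $A=\{1/K\le|u|\le K\}$ has probability at least $1/2$, and $\Sigma_A=\mathbb E(xx^\top1_A)$ satisfies $cI\preceq\Sigma_A\preceq\Sigma\preceq CI$.*

*Proof.* By Hölder's inequality we may take all $v_i$ equal to one vector $v$. Apply (D) to a plane containing $v$ and $\delta$, and use $\sup_{a\ge0}a^re^{-a^2/(2M)}\le C^r\sqrt{r!}$. This gives (5.8) and $\Sigma\preceq CI$. Each $\langle x,v\rangle$ has a bounded density, so $\Sigma\succeq cI$. By (5.8), $\mathbb P(A^c)$ and $\mathbb E(\langle x,v\rangle^21_{A^c})$ are both $O(1/K)$. ∎

*Proof of Lemma 1.* For $\tau=(\omega,\mu_1,\mu_2)$, let $f_\tau=\omega\phi(\cdot-\mu_1)+(1-\omega)\phi(\cdot-\mu_2)$. Consider pairs $\tau,\tau'$ with weights in $[1/2+c_0,1-c_0]$, all four means in $[-K,K]$, and $|\mu_1-\mu_2|\ge1/K$. On this compact set,
$$\|f_{\tau'}-f_\tau\|_{L^2}\ge c_K\|\tau'-\tau\|_2.\tag{5.9}$$

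Otherwise, take a convergent sequence of pairs along which the ratio of the two norms tends to zero. The two limits have the same density. Gaussian location mixtures are identifiable and both first weights exceed $1/2$, so the limits coincide. A limit of the normalized differences then gives a nontrivial linear relation among
$$\phi(\cdot-\mu_1)-\phi(\cdot-\mu_2),\qquad\phi'(\cdot-\mu_1),\qquad\phi'(\cdot-\mu_2).$$
Taking Fourier transforms shows that this is impossible for $\mu_1\ne\mu_2$.

Now put $\tau=(\omega,\langle x,\beta_1\rangle,\langle x,\beta_2\rangle)$ and $\Psi_\theta(x,y)=\|f_\tau\|_{L^2}^2-2f_\tau(y)$. Let $\hat\theta$ minimize the first-half average of $\Psi$ over a $1/n$-net of $\Theta(s)$ contained in $\Theta(s)$. Since $p\ge n$, the net can be chosen with log-cardinality $O(s\log p)$.

Let $\theta$ be the truth, let $\theta'\in\Theta(s)$, and put $d=\|\theta'-\theta\|_2$. By Lemma 3, $\mathbb E\|\tau'-\tau\|_2^2\asymp d^2$ and $\mathbb E\|\tau'-\tau\|_2^4\lesssim d^4$. The restrictions for (5.9) fail with probability $O(1/K)$. For large $K$, Cauchy–Schwarz therefore gives
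$$\mathbb E(\Psi_{\theta'}-\Psi_\theta)=\mathbb E\|f_{\tau'}-f_\tau\|_{L^2}^2\ge cd^2 .$$

The function $\Psi$ is bounded and Lipschitz in $\tau$, so this difference has variance $O(d^2)$. By Bernstein's inequality its sample average exceeds $cd^2/2$ with probability at least $1-e^{-c'nd^2}$. By a union bound, this holds simultaneously at all net points with $d\ge C\varepsilon$, with probability $1-o(1)$.

At the net point nearest to $\theta$, the difference has expected absolute value $O(1/n)$. By Markov's inequality its average is at most $\varepsilon^2$ with probability $1-o(1)$. For large $C$, no point with $d\ge C\varepsilon$ can then be the minimizer. ∎

*Proof of Theorem 2.* We treat $\ell=1$. The case $\ell=2$ is the same, since both weights are at least $c_0$. Condition on the first half and assume the event of Lemma 1. Lemma 3 applies to $\hat u$, because $\hat\theta\in\Theta(s)$.

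The vector $h=\gamma-\hat\gamma$ is $3s$-sparse with $\|h\|_2\lesssim\varepsilon$. Write $\mu_\ell=\langle x,\beta_\ell\rangle$ and $a=|\mu_1-\hat\mu_1|+|\mu_2-\hat\mu_2|$.

**The pseudo-response.** We have $\int_0^1S_k=1/2$ and
$$|S_k(v)|+|S_k(1+v)-1|\lesssim|v|^k(1+|v|)^{k-1}.\tag{5.10}$$
By (3.1), $\mathbb E(Y\mid x)=\omega F_x(\mu_1)+(1-\omega)F_x(\mu_2)$. Since $F_x(\hat\mu_2)=0$ and $F_x(\hat\mu_1)=\hat u/2$, integrating (5.10) gives
$$\mathbb E(Y\mid x)=\langle x,\gamma\rangle+\mathrm{rem}(x),\qquad|\mathrm{rem}(x)|\lesssim\frac{a^{k+1}}{|\hat u|^k}\Big(1+\frac a{|\hat u|}\Big)^{k-1}.\tag{5.11}$$
The polynomial $F_x$ has degree $2k$, and $|F_x^{(r)}(\mu_\ell)|\lesssim|\hat u|^{1-r}(1+a/|\hat u|)^{2k}$. So (3.1) also gives
$$\mathbb E(Y^2\mid x)\lesssim\big(\hat u^2+|\hat u|^{2-4k}\big)\big(1+a/|\hat u|\big)^{4k}.\tag{5.12}$$

Write $\tilde\gamma_j=\hat\gamma_j+T_1+T_2$, where $T_1$ is the part involving $m$ and $T_2$ the part involving $\hat w$. Let $g=\mathbb E\hat g$.

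**The term $T_1$.** On $\{|\hat u|\ge\eta\}$ we have $a/|\hat u|\le a/\varepsilon$, and fixed powers of $a/\varepsilon$ contribute only constants in (5.8). By (5.11) and (5.12),
$$\big|\mathbb ET_1-m^\top\Sigma h+\langle g,h\rangle\big|\lesssim\varepsilon^{k+1}\int_\eta^\infty w^{-k}dw,\qquad \mathrm{Var}(T_1)\lesssim\frac1n\Big(1+\int_\eta^\infty w^{2-4k}dw\Big).$$
Hence
$$T_1=m^\top\Sigma h-\langle g,h\rangle+O_P\big(\varepsilon^{k+1}\eta^{1-k}+n^{-1/2}\eta^{3/2-2k}\big).\tag{5.13}$$

**The term $T_2$.** By Lemma 3, $\|g\|_2\lesssim\eta$, and so $w^*=\Sigma_A^{-1}g$ has norm $O(\eta)$. By (5.8), each coordinate of
$$\langle m,x\rangle x\,1\{|\hat u|<\eta\}\qquad\text{and of}\qquad\langle w^*,x\rangle x\,1_A$$
has $r$th absolute moment at most $\eta\,r!\,C^r$. Both vectors have mean $g$, and $\eta\ge\log p/n$. Bernstein's inequality and a union bound give, with probability $1-o(1)$,
$$\|\hat g-g\|_\infty+\|\hat\Sigma_Aw^*-g\|_\infty\le\lambda .$$
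On this event $w^*$ is feasible. Therefore
$$\|\hat\Sigma_A\hat w-g\|_\infty\le2\lambda,\qquad\hat w^\top\hat\Sigma_A\hat w\le w^{*\top}\hat\Sigma_Aw^*=O_P(\eta^2).$$

Now decompose
$$T_2=\hat w^\top\hat\Sigma_Ah+\mathbb P_n\big[\langle\hat w,x\rangle1_A\,\mathrm{rem}(x)\big]+\mathbb P_n\big[\langle\hat w,x\rangle1_A\{Y-\mathbb E(Y\mid x)\}\big].$$
The first term differs from $\langle g,h\rangle$ by at most $2\lambda\|h\|_1\lesssim\varepsilon^2\sqrt\eta$. The second is $O_P(\eta\varepsilon^{k+1})$, by Cauchy–Schwarz and (5.11).

The vector $\hat w$ does not involve the second-half responses. Given the covariates, the third term is thus centered. By (5.12) its conditional variance is at most
$$\frac Cn\,\hat w^\top\hat\Sigma_A\hat w\,\Big(1+\max_ia_i^{4k}\Big)\lesssim\hat w^\top\hat\Sigma_A\hat w\,\Big(\frac1n+\mathbb P_na^{4k}\Big)=O_P\Big(\frac1n+\eta^2\varepsilon^{4k}\Big).$$
Altogether,
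$$T_2=\langle g,h\rangle+O_P(\varepsilon^2\sqrt\eta+n^{-1/2}).\tag{5.14}$$

**Conclusion.** By (5.13) and (5.14), $\tilde\gamma_j-\gamma_j$ equals $\langle\Sigma m-e_j,h\rangle$ plus the $O_P$ term in (3.2). Hölder's inequality bounds the inner product by the first term of (3.2).

On $A$, (3.1) and (5.10) with $k+1$ in place of $k$ give
$$|\mathbb E(H_x^\flat(y)\mid x)-\omega|\lesssim a^{k+1}(1+a)^k .$$
Also $\mathbb E[H_x^\flat(y)^21_A]\lesssim1$ and $\mathbb P(A)\ge1/2$. Hence $\tilde\omega-\omega=O_P(\varepsilon^{k+1}+n^{-1/2})$. Since $\beta_{1j}=\bar\beta_j+\gamma_j/\omega$ and $\gamma_j$ is bounded, (3.2) follows. ∎

### 5.3 Proofs of Theorems 3 and 4

An estimator with uniform error $O_P(b)$ yields a valid interval of length $Cb$. For the upper bounds it therefore suffices to bound estimation errors.

*Proof of Theorem 3.* Take $m=\Sigma^{-1}e_j$ and $\eta=\eta_n$. If $R\le1$, then $\eta=1$, and $k=2$ gives error $O_P(n^{-1/2})$.

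Suppose $R>1$. The last two terms in (3.2) are at most $\varepsilon^2\sqrt\eta$ provided that
$$\eta^{2k-1}\ge\varepsilon^{2k-2}\vee R^{-1}.\tag{5.15}$$
If $\eta_n=R^{-1/(2q-1)}$, then (5.15) holds with $k=q$, because $\varepsilon^{2q-2}\le1/R$. Otherwise $q\ge3$, and we take $k=q-1$. Then $\eta^{2k-1}=\varepsilon^{2k-2}$, which exceeds $1/R$ by the minimality of $q$.

In every case the error is $O_P(r_n)$. Theorem 1 supplies the lower bounds. ∎

*Proof of Theorem 4.* **Upper bounds.** For $\mathcal D$, run Algorithm 1 with $m=0$, $k=2$ and $\eta=1$, replacing $\hat g$ by $e_j$. Then $T_1=0$, and the proof of (5.14) applies with $g=e_j$. The error is $O_P(\varepsilon^2+n^{-1/2})$.

For a known law $P$, take $m=0$, $\hat w=\Sigma_A^{-1}e_j$ and $k=2q-1$. By (5.11) and (5.12), $T_2$ has mean $h_j+O(\varepsilon^{2q})$ and variance $O(1/n)$. Since $\varepsilon^{2q}\le n^{-1/2}$, the error is $O_P(n^{-1/2})$.

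For $\mathcal D_L$, let $\hat\Sigma$ be the first-half average of $xx^\top$ and let $\lambda_0=\sqrt{\log p/n}$. Choose $m$ to minimize $\|\hat\Sigma m-e_j\|_\infty$ subject to $\|m\|_1\le L$. With probability $1-o(1)$, all entries of $\hat\Sigma-\Sigma$ are $O(\lambda_0)$. Comparison with $\Sigma^{-1}e_j$ then gives $\|\Sigma m-e_j\|_\infty\lesssim\lambda_0$.

With $v=m-\Sigma^{-1}e_j$, we also have
$$\|\Sigma v\|_2^2\lesssim v^\top\Sigma v\le\|v\|_1\|\Sigma v\|_\infty\lesssim\lambda_0 .$$
The first term of (3.2) is therefore at most a constant times
$$n^{-1/2}\min\{R,\ R^{1/2}(\log p)^{1/4}\}.$$
This never exceeds $n^{-1/2}R^{5/6}(\log p)^{1/12}$, and it is at most $n^{-1/2}R^{5/6}$ when $R\ge(\log p)^{3/4}$. With $k$ and $\eta$ as in Theorem 3, the remaining terms are $O_P(r_n)$.

**Lower bounds.** The bound $cn^{-1/2}$ for a fixed design was proved at the start of Section 5.1. Theorem 1 covers $\mathcal D(I)$, and hence $\mathcal D_L\supset\mathcal D(I)$.

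For $\mathcal D$ and $\mathcal G_L$, use the Gaussian construction (a) with $t=0$ under both hypotheses, which requires no restriction on $q$. Under hypothesis 1, take $\vartheta=(\tau,-\tau)$ with $0<\tau\le\rho^2$, put $W=Z-\vartheta V/\rho$, and replace $\Gamma$ by $I$ in (5.6). Then $Q_0=Q_1$ and Step 4 applies unchanged. So (5.1) holds with separation $\tau$.

The design under hypothesis 0 is $N(0,I)$. Under hypothesis 1 it is $(I-ve_2^\top)x^\circ$ with $x^\circ\sim N(0,I)$, where $v$ has entries $\pm\tau/(\rho\sqrt{s_0})$ on the $2s_0$ selected coordinates and is zero elsewhere. It is Gaussian with spectrum tending to one, and
$$\|\Sigma^{-1}\|_1\le(1+\|v\|_1)^2=(1+2\sqrt{s_0}\,\tau/\rho)^2 .$$
Taking $\tau=\rho^2$ gives $\mathcal L(\mathcal D)\gtrsim\varepsilon^2$. Taking $\tau=\rho^2\wedge(c\rho/\sqrt s)$ keeps the design in $\mathcal G_L$ and gives
$$\mathcal L(\mathcal G_L)\gtrsim n^{-1/2}\min\{R,\sqrt{\log p}\}.$$
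Thus, for each class in part 3, $\sqrt n\,\mathcal L$ is unbounded whenever $R$ is. When $R$ is bounded, the upper bound for $\mathcal D$ applies to all three classes. ∎
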